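# TRUNCATE WITHOUT A GAP: OPTIMALLY STABLE MODULE AGGREGATION IN FEDERATED LOW-RANK ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many federated low-rank adaptation (LoRA) methods average the client adapters and truncate the average to rank $r$ by SVD. This minimizes the truncation error, but near a tie between singular values an arbitrarily small change at the clients can replace an entire direction of the global adapter. We determine how stable a merging rule can be. We construct a randomized rank-$r$ truncation whose error is always within a factor $1+\varepsilon$ of optimal, in every unitarily invariant norm, and which is $O(1/\varepsilon)$-Lipschitz in expectation in the Frobenius norm. The constant is independent of the spectrum, the rank, the dimensions and the number of clients, and the order $1/\varepsilon$ is optimal. Randomness is necessary: with $C\ge r$ clients, the best deterministic rule that respects unanimous clients has sensitivity $\Theta(\sqrt r)$. Our main tool is a Davis–Kahan inequality that needs no eigengap.

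## 1 INTRODUCTION

LoRA (Hu et al., 2021) fine-tunes a frozen $m\times n$ layer by adding an adapter $W=BA^\top$ of rank at most $r$. In federated learning, $C$ clients return adapters $W^1,\dots,W^C$, which the server must merge. Their average $\bar W$ has the property that a change of size $\delta$ at one client moves it by $\delta/C$. Basic arguments about client sampling, robustness and generalization rest on this property. The average, however, can have rank $rC$.

Existing methods restore the rank in two ways. FedIT (Zhang et al., 2024) averages the factors, so its output depends on how each client factorizes its adapter (see Chen et al., 2026). FlexLoRA (Bai et al., 2024) and TFLoRA, the method of *Truncate without Fear* [TF], return a best rank-$r$ approximation $[\bar W]_r$. Later work reduces the cost of this step (Li & Voigt, 2026; Jeon et al., 2026). The analysis in [TF] bounds the size of the truncation error. It does not address whether truncation keeps the stability of averaging, and SVD truncation does not: it is discontinuous where $\sigma_r=\sigma_{r+1}>0$.

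The underlying question is whether near-optimal low-rank approximation can be Lipschitz. The perturbation bounds of Davis & Kahan (1970) and Wedin (1972) divide by a spectral gap. Gap-free guarantees for randomized SVD (Halko et al., 2011) control the error, but not the movement of the output. The private algorithm of Kapralov & Talwar (2013) has a stable output distribution, at an additive error that grows with the dimension. Carmon et al. (2019) select a single direction by exponential weights and pay a logarithm of the dimension. Epasto et al. (2020) remove that logarithm for soft-max on the simplex. We know of no earlier truncation that keeps rank $r$, has near-optimal relative error, and has a Lipschitz constant free of gap, rank and dimension. Our contributions are as follows.

1) We construct such a truncation. Its Lipschitz constant is $O(1/\varepsilon)$ at relative error $1+\varepsilon$ (Theorem 2.3), which is optimal among all merging rules (Proposition 2.1). It coincides with SVD truncation whenever $\sigma_r\ge(1+\varepsilon)\sigma_{r+1}$.

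2) We prove a gap-free Davis–Kahan inequality (Theorem 2.2). For any tolerance $\gamma$, one can select a random approximate top-$r$ eigenspace that moves, on average, as little as if the matrix had eigengap $\gamma$.

3) We show that no deterministic merging rule does the same, whether or not it starts by averaging (Theorem 2.4). With many clients, bounded sensitivity forces a deterministic rule to enlarge the rank by a constant factor.

## 2 PROPOSED APPROACH

Throughout, $\|\cdot\|$ is the Frobenius or Euclidean norm and $1\le r<\min\{m,n\}$. The symbol $\lesssim$ hides an absolute constant. A Gaussian matrix has independent $N(0,1)$ entries, and $|X|=(XX^\top)^{1/2}$.

A *merging rule* $\Phi$ maps $C$ matrices of rank at most $r$, together with a random seed $\omega$, to one matrix. The output has rank at most $r$ unless stated otherwise. The *sensitivity* of $\Phi$ is the least $L$ such that, for all pairs of inputs,

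$$\mathbb E_\omega\big\|\Phi(W^1,\dots,W^C;\omega)-\Phi(V^1,\dots,V^C;\omega)\big\|\le\frac LC\sum_{c=1}^C\|W^c-V^c\|.$$

This is Lipschitz continuity with shared randomness, as studied for graph algorithms by Kumabe & Yoshida (2023). Averaging without a rank constraint has $L=1$.

A rule is *$\varepsilon$-accurate* if $\|\bar W-\Phi\|\le(1+\varepsilon)\|\bar W-[\bar W]_r\|$ almost surely on every input. It is *unanimous* if $\Phi(W,\dots,W)=W$ almost surely. Accuracy implies unanimity.

We first select an $r$-dimensional subspace for a symmetric $d\times d$ matrix $H$ with eigenvalues $x_1\ge\dots\ge x_d$, where $d>r$. The selection has three steps.

**Locating a Window.** Define

$$D_+(w)=\Big(\sum_{i\le r}(w-x_i)_+^2\Big)^{1/2},\qquad D_-(w)=\Big(\sum_{j>r}(x_j-w)_+^2\Big)^{1/2}.$$

For $\rho\ge0$ let $u(\rho)=\max\{w:D_+(w)\le\rho\}$ and $l(\rho)=\min\{w:D_-(w)\le\rho\}$. Thus $u(0)=x_r$ and $l(0)=x_{r+1}$. Set

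$$\mu=\min\{\rho\ge0:\ u(\rho)-l(\rho)\ge1\}.\tag{1}$$

Only eigenvalues in the window $(l(\mu),u(\mu))$ will be subject to a random choice.

**Assigning Angles.** Let

$$a(z)=\int_0^1\big(z-l(y\mu)\big)_+\,dy,\qquad b(z)=\int_0^1\big(u(y\mu)-z\big)_+\,dy,\qquad\theta(z)=\arctan\frac{a(z)}{b(z)}\in\Big[0,\frac\pi2\Big].\tag{2}$$

Put $\Theta=\Theta(H)=\theta(H)$, applying $\theta$ to the eigenvalues. Angle $\pi/2$ means that a direction is kept, and angle $0$ means that it is discarded.

**Drawing the Subspace.** For a Gaussian seed $\Omega\in\mathbb R^{d\times r}$, let

$$\mathcal S=\{z\in\mathbb R^d:\ \cos(\Theta)z\in\operatorname{range}(\sin(\Theta)\Omega)\}.\tag{3}$$

This is $\operatorname{range}(\tan(\Theta)\Omega)$, written so that infinite weights are allowed. It has dimension $r$ almost surely. Let $P(H;\Omega)$ be the orthogonal projector onto $\mathcal S$. If $\dim\mathcal S\neq r$, use a top-$r$ eigenspace of $H$ instead.

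Algorithm 1 applies this selection to the logarithms of the singular values. It uses the function $h_\sigma(z)$, defined as $\log_{1+\varepsilon}(z/\sigma)$ clipped to $[-2,2]$, with $h_\sigma(0)=-2$.

---

**Algorithm 1:** Stable truncation $\mathcal T_\varepsilon(X;\Omega)$

**Input:** $X\in\mathbb R^{m\times n}$, rank $r$, tolerance $\varepsilon\in(0,1]$, Gaussian seed $\Omega\in\mathbb R^{m\times r}$.

1. If $\operatorname{rank}X\le r$, return $X$.
2. Set $H=h_{\sigma_r(X)}(|X|)$.
3. Compute $P=P(H;\Omega)$ from (1)–(3) and return $PX$.

---

The server applies Algorithm 1 to $\bar W$, or to the output of its optimizer, and redistributes balanced factors of the result as in [TF].

### 2.1 SHOWCASING THE INSTABILITY OF EXACT TRUNCATION

Consider the two-client example of [TF, Section 2.1], in which the clients return $2\sigma_1u_1v_1^\top$ and $2\sigma_2u_2v_2^\top$. TFLoRA outputs $\sigma_1u_1v_1^\top$ if $\sigma_1>\sigma_2$ and jumps to $\sigma_2u_2v_2^\top$ when the order reverses. The same example limits every accurate rule.

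**Proposition 2.1.** *Let $C\ge2$ and $0\le\varepsilon\le1$. Every $\varepsilon$-accurate merging rule has sensitivity at least $1/(17\varepsilon)$. In particular, SVD truncation has infinite sensitivity, however ties are broken.*

An obvious remedy is randomized subspace iteration, which keeps $\operatorname{range}(|X|^q\Omega)$. At a tie, that subspace turns at a rate proportional to $q$. On the matrix $\operatorname{diag}(1,\dots,1,\frac12)$ of size $r+1$, however, the discarded direction is proportional to $(g_1,\dots,g_r,2^qg_{r+1})$ with $g$ Gaussian. Accuracy therefore requires $q$ to grow like $\log r$. This is why the weights in (2) adapt to the spectrum.

### 2.2 STABILITY ANALYSIS

We first state the guarantee for subspaces.

**Theorem 2.2.** (Gap-free Davis–Kahan) *For all $1\le r<d$, the rank-$r$ projector $P(H;\Omega)$ has the following properties.*

*(i) Let $w=l(\mu)\le x_{r+1}$. For every seed, the range of $P$ contains all eigenvectors of $H$ with eigenvalue at least $w+1$, and is orthogonal to all those with eigenvalue at most $w$.*

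*(ii) For all symmetric $H,H'$,*
$$\mathbb E\|P(H;\Omega)-P(H';\Omega)\|\lesssim\|H-H'\|.$$

Applied to $H/\gamma$, the selection mixes only eigenvectors whose eigenvalues lie within $\gamma$ of each other, and it moves by $O(\|H-H'\|/\gamma)$. The classical inequality gives this order of movement under the assumption $x_r-x_{r+1}\ge\gamma$.

The proof has three parts. First, the integrals in (2) make $H\mapsto\Theta(H)$ Lipschitz, even when many eigenvalues sit at an edge of the window. Second, (1) balances the weight on the two sides of index $r$, which controls the inverse moments of the weighted seed. Third, one term in the derivative of $P$ contains both $\tan\Theta$ and its inverse. We bound it by counting the zeros of a random determinant in two ways.

Our main result follows.

**Theorem 2.3.** (Stable Truncation) *There is an absolute constant $K$ such that, for all $m,n,r$ and $\varepsilon\in(0,1]$, Algorithm 1 returns a matrix of rank at most $r$ with the following properties.*

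*(i) For every $X$, every seed and every $j\ge1$,*
$$\sigma_j\big(X-\mathcal T_\varepsilon(X;\Omega)\big)\le(1+\varepsilon)\,\sigma_{r+j}(X).$$

*(ii) For all $X,Y$,*
$$\mathbb E\|\mathcal T_\varepsilon(X;\Omega)-\mathcal T_\varepsilon(Y;\Omega)\|\le\frac K\varepsilon\|X-Y\|.$$

*Consequently, for every $C\ge2$, the optimal sensitivity of an $\varepsilon$-accurate merging rule is $\Theta(1/\varepsilon)$, and $\mathcal T_\varepsilon(\bar W;\Omega)$ attains this order.*

By (i), the error is within $1+\varepsilon$ of optimal in every unitarily invariant norm. Any bound on the SVD truncation error, such as [TF, Lemma 2.6], thus carries over with a factor $1+\varepsilon$.

Next we show that the seed cannot be removed. We ask only for unanimity, and we allow a larger output rank.

**Theorem 2.4.** (Deterministic Rules) *Let $s\ge r$, $k=s+1-r$ and $\min\{m,n\}\ge s+k$. The optimal sensitivity $L_{\det}$ of a deterministic unanimous rule with output rank at most $s$ satisfies*

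$$\frac1{12}\min\Big\{\sqrt C,\ \sqrt{s/k}\Big\}\le L_{\det}\le1+\sqrt{s/k}.$$

*In particular, $L_{\det}=\Theta(\sqrt r)$ when $s=r$ and $C\ge r$.*

## 3 CONSEQUENCES FOR FEDERATED FINE-TUNING

In this section we recover two properties of averaging that SVD truncation loses.

**Setting.** Clients $z_1,\dots,z_C$ are drawn independently from a population. Starting from a fixed model, client $z$ runs any local training procedure and returns an adapter $W(z)$ of rank at most $r$. Let $\zeta^2=\mathbb E\|W(z)-\mathbb EW(z)\|^2$. The server outputs $\hat W=\mathcal T_\varepsilon(\bar W;\Omega)$, with $\Omega$ independent of the clients.

**Corollary 3.1.** *(i) If $\hat W'$ is computed from an independent cohort of $C$ clients with the same seed, then*
$$\mathbb E\|\hat W-\hat W'\|\le\frac{\sqrt2K\zeta}{\varepsilon\sqrt C}.$$

*(ii) If an integrable, possibly nonconvex loss $f(W;z)$ is $G$-Lipschitz in $W$, and $z$ is a new client, then*
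$$\Big|\mathbb E\Big[f(\hat W;z)-\frac1C\sum_cf(\hat W;z_c)\Big]\Big|\le\frac{\sqrt2KG\zeta}{\varepsilon C}.$$

*Proof.* The two cohort averages are at expected distance at most $\zeta\sqrt{2/C}$, so Theorem 2.3 gives (i). For (ii) we use the replace-one argument of Bousquet & Elisseeff (2002). Let $\hat W^{(1)}$ be the output when $z$ replaces $z_1$. By exchangeability, the expectation equals $\mathbb E[f(\hat W;z)-f(\hat W^{(1)};z)]$. The two underlying averages are at expected distance at most $\sqrt2\zeta/C$. Apply Theorem 2.3 again. □

**Comparison with SVD Truncation.** Let $r=1$, let $C$ be odd, and let $W(z)$ equal $2e_1e_1^\top$ or $2e_2e_2^\top$ with equal probability. SVD truncation keeps the majority direction. Two cohorts then give adapters at distance at least $\sqrt2$ with probability $1/2$, however large $C$ is. For the loss $f(W;z)=-\frac12\langle W,W(z)\rangle$, the gap in (ii) is $\mathbb E[\hat p(2\hat p-1)]$, where $\hat p$ is the majority fraction. This has order $1/\sqrt C$ rather than $1/C$.

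## 4 CONCLUSION

Rank-$r$ merging can be nearly as accurate as the SVD and, up to a factor depending only on that accuracy, as stable as averaging. Doing both requires randomness.

The stability bound concerns one merging step and holds in expectation for inputs chosen independently of the seed. We have not optimized $K$ or run experiments. The order of $L_{\det}$ remains open when $C$ is much smaller than $s/k$.

## A PROOF OF PROPOSITION 2.1

Unanimity gives $L\ge1$, so assume $\varepsilon\le1/3$. For $|t|\le1$ let $X_t=\operatorname{diag}(2,\dots,2,1+t,1-t)$, with $r-1$ entries equal to $2$, padded with zeros. Its distance to the matrices of rank at most $r$ is $1-|t|$. Write $X_t=X_0+tD$, so that $\|D\|^2=2$ and $\langle X_0,D\rangle=0$.

Let a fraction $p\in(0,1)$ of the clients hold $\operatorname{diag}(2,\dots,2,\frac{1+t}p,0)$, and let the others hold $\operatorname{diag}(2,\dots,2,0,\frac{1-t}{1-p})$. The average is $X_t$. For $t>0$, the inputs at $t$ and $-t$ are at mean distance $4t$.

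Take $t\in(0,1]$ with $t\ge3\varepsilon$, and let $W$ be an accurate output at $t$. Since $\|X_0-W\|\ge1$,

$$2t\langle W,D\rangle-2t^2=\|X_0-W\|^2-\|X_t-W\|^2\ge1-(1+\varepsilon)^2(1-t)^2\ge2t-t^2-3\varepsilon.$$

Hence $\langle W,D\rangle\ge1/2$. Symmetrically, an accurate output $W'$ at $-t$ has $\langle W',D\rangle\le-1/2$. Thus $\|W-W'\|\ge1/\sqrt2$, and $L\ge1/(4\sqrt2\,t)$. Take $t=3\varepsilon$, or let $t\to0$ if $\varepsilon=0$. □

## B STABILITY PROOF

We use the following standard facts.

**(F1)** Sorted eigenvalues of symmetric matrices, and sorted singular values, are $1$-Lipschitz from the Frobenius norm to the Euclidean norm. For symmetric $H,H'$ and a scalar function $g$, we have $\|g(H)-g(H')\|\le\operatorname{Lip}(g)\|H-H'\|$. Also $\||X|-|Y|\|\le\sqrt2\|X-Y\|$ (Bhatia, 1997).

**(F2)** If $G\in\mathbb R^{(r+k)\times r}$ is Gaussian and $v$ is a fixed unit vector, then $1/(v^\top(G^\top G)^{-1}v)\sim\chi^2_{k+1}$ (Muirhead, 1982).

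**(F3)** If $y(t)$ is a $C^1$ curve on the unit sphere and $g$ is a Gaussian vector, the expected number of zeros of $\langle g,y(t)\rangle$ is the length of the curve divided by $\pi$. This is Crofton's formula (see Edelman & Kostlan, 1995).

**(F4)** For $S\succeq0$, a Gaussian vector $\xi$ and $0<p\le2$, concavity of $x\mapsto x^{p/2}$ gives
$$\mathbb E|\xi_1|^p\,(\operatorname{tr}S)^{p/2}\le\mathbb E(\xi^\top S\xi)^{p/2}\le(\operatorname{tr}S)^{p/2}.$$

We begin with the angles.

**Lemma B.1.** *The construction (1)–(2) has the following properties.*

*(a) $a+b\ge1/2$, and $\theta$ is nondecreasing and $4$-Lipschitz. Moreover, $\theta(z)=0$ exactly when $z\le l(\mu)$, and $\theta(z)=\pi/2$ exactly when $z\ge u(\mu)$.*

*(b) The norms $\|(\theta(x_j))_{j>r}\|$ and $\|(\frac\pi2-\theta(x_i))_{i\le r}\|$ both lie in $[\mu/4,\,9\mu/4]$.*

*(c) $\|\Theta(H)-\Theta(H')\|\le65\|H-H'\|$.*

*(d) $\Theta(H)$ is unchanged if a multiple of $I$ is added to $H$, or if the eigenvalues of $H$ are clipped to an interval containing $[x_r-1,x_r+1]$.*

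*Proof.* (a) The functions $D_\pm$ are convex, and $u$ and $-l$ are concave, continuous, strictly increasing and unbounded. So $u-l$ is concave and nonnegative, and

$$a(z)+b(z)\ge\int_0^1(u-l)(y\mu)\,dy\ge\tfrac12.$$

The function $a$ is nondecreasing, $b$ is nonincreasing, and both are $1$-Lipschitz. Thus $0\le d\theta/dz\le(a+b)/(a^2+b^2)\le4$ almost everywhere. The last claim follows from (2).

(b) If $\mu=0$, both norms vanish. Let $\mu>0$. The vector $((x_j-l(y\mu))_+)_{j>r}$ has norm $y\mu$ and is entrywise nondecreasing in $y$. The triangle inequality gives an upper bound on the norm of its integral, and restricting to $y\ge1/2$ gives a lower bound. The same holds on the other side, so

$$\mu/4\le\|(a(x_j))_{j>r}\|\le\mu/2,\qquad\mu/4\le\|(b(x_i))_{i\le r}\|\le\mu/2.\tag{4}$$

If $j>r$ and $a(x_j)>0$, then $x_j$ lies in the window, which has length $1$. There $\frac12\le a+b\le1$, so $a\le\sin\theta\le\sqrt8\,a$ and hence $a\le\theta\le4.5\,a$. This proves the first bound. The second is symmetric.

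(c) Primes denote the objects built from $H'$. Let $\delta=\|x-x'\|\le\|H-H'\|$. If $\delta=0$, then $\theta=\theta'$ and (F1) suffices, so let $\delta>0$.

Since $|D_\pm-D'_\pm|\le\delta$, we have $u'(\rho)\le u(\rho+\delta)$ and $l'(\rho)\ge l(\rho+\delta)$ for all $\rho$. Hence $\mu\le\mu'+\delta$, and by symmetry $|\mu-\mu'|\le\delta$. Now fix $\rho=\mu+2\delta$. We claim that for every $z$,

$$|b(z)-b'(z)|\le\frac{4\delta}\rho\,(u(\rho)-z)_+,\qquad|a(z)-a'(z)|\le\frac{4\delta}\rho\,(z-l(\rho))_+.\tag{5}$$

Both $b(z)$ and $b'(z)$ lie in $[0,(u(\rho)-z)_+]$, which proves the first inequality when $\mu\le2\delta$. When $\mu>2\delta$, we also have $\mu'>0$. Fubini's theorem gives

$$b(z)=\int_z^\infty\big(1-D_+(w)/\mu\big)_+\,dw,$$

and likewise for $b'$. Both integrands vanish for $w\ge u(\rho)$. They differ by at most $\delta/\mu+|\mu-\mu'|/\max\{\mu,\mu'\}\le2\delta/\mu\le4\delta/\rho$. This proves the first inequality in (5), and the second is symmetric.

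By (a), at every point,

$$\sin|\theta-\theta'|=\frac{|ab'-a'b|}{\sqrt{a^2+b^2}\sqrt{a'^2+b'^2}}\le\sqrt8\,|b-b'|+8b\,|a-a'|.$$

Evaluate this at $x_1,\dots,x_r$. By (5), the vector of values of $|b-b'|$ has norm at most $4\delta$. If $b(x_i)>0$, then $\mu>0$ and $x_i<u(\mu)$. Concavity then gives $x_i-l(\rho)\le(u-l)(\rho)\le\rho/\mu$, so $|a-a'|(x_i)\le4\delta/\mu$. By (4), the vector of values of $b|a-a'|$ has norm at most $2\delta$. Therefore

$$\|(\theta(x_i)-\theta'(x_i))_{i\le r}\|\le\tfrac\pi2(4\sqrt8+16)\,\delta\le43\,\delta.$$

The indices $j>r$ are symmetric, so $\|\theta(H)-\theta'(H)\|\le61\delta$. Finally, $\|\theta'(H)-\theta'(H')\|\le4\|H-H'\|$ by (a) and (F1).

(d) Shift invariance is immediate. If $x_r-x_{r+1}\ge1$, then $\Theta$ is $\pi/2$ times the top-$r$ projector, both before and after clipping. Otherwise $[l(\mu),u(\mu)]\subset(x_r-1,x_r+1)$, and clipping does not change $D_\pm$ on the latter interval. So $\mu$, $a$ and $b$ are unchanged, and each clipped eigenvalue keeps its angle $0$ or $\pi/2$. □

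The next two lemmas control the weighted seed.

**Lemma B.2.** *Let $G\in\mathbb R^{(r+k)\times r}$ be Gaussian, let $\Lambda$ be positive diagonal, and put $T=\operatorname{tr}(G^\top\Lambda^2G)^{-1}$. If $k\ge1$, then $\mathbb ET^{3/4}\lesssim(\|\Lambda^{-1}\|^2/k)^{3/4}$. If $k=0$, then $\mathbb ET^{3/8}\lesssim\|\Lambda^{-1}\|^{3/4}$.*

*Proof.* The pseudoinverse is the left inverse of least norm, so $T=\|(\Lambda G)^+\|^2\le\|G^+\Lambda^{-1}\|^2$. Let $S=(G^\top G)^{-1}$. Left orthogonal invariance of $G$ gives

$$\mathbb E[T\mid S]\le\|\Lambda^{-1}\|^2\operatorname{tr}S/(r+k).$$

For $0<p\le2$ and an independent Gaussian vector $\xi$, (F4) and (F2) give

$$\mathbb E|\xi_1|^p\;\mathbb E(\operatorname{tr}S)^{p/2}\le\mathbb E(\xi^\top S\xi)^{p/2}\le r^{p/2}\,\mathbb E\chi_{k+1}^{-p}.$$

By conditional Jensen, $\mathbb ET^{p/2}\le\|\Lambda^{-1}\|^p\,\mathbb E\chi_{k+1}^{-p}/\mathbb E|\xi_1|^p$. The negative moment is finite for $p<k+1$, and is at most $(k-1)^{-p/2}$ for $k\ge2$. Take $p=3/2$ and $p=3/4$, respectively. □

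**Lemma B.3.** *Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$, and let $P$ project onto $\operatorname{range}(\Lambda\Omega)$. Put*

$$\alpha^2=\sum_{j>r}\min\{1,\lambda_j^2\},\qquad\beta^2=\sum_{i\le r}\min\{1,\lambda_i^{-2}\}.$$

*Let $N$ be any $d\times d$ matrix. If $\beta\le20\alpha$, then $\mathbb E\|N\Lambda^{-1}P\|\lesssim\|N\|$. If $\alpha\le20\beta$, then $\mathbb E\|(I-P)\Lambda N\|\lesssim\|N\|$.*

*Proof.* The orthogonal complement of $\operatorname{range}(\Lambda\Omega)$ is distributed as $\operatorname{range}(\Lambda^{-1}\Omega')$, where $\Omega'\in\mathbb R^{d\times(d-r)}$ is Gaussian. This exchanges $\alpha$ and $\beta$, so it suffices to prove the first claim.

Let $g_i^\top$ be the rows of $\Omega$, and let $M=\sum_i\lambda_i^2g_ig_i^\top$. The quantity to bound is

$$V=\|N\Lambda^{-1}P\|=\|N\Omega M^{-1/2}\|.$$

For a set $J$ of indices, let $N_J$ keep the columns of $N$ in $J$ and set the others to zero. Let $M_{-J}\preceq M$ omit the terms in $J$. Conditioning on the rows outside $J$ gives, for $0<p\le2$,

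$$\mathbb E\|N_J\Omega M^{-1/2}\|^p\le\|N\|^p\;\mathbb E(\operatorname{tr}M_{-J}^{-1})^{p/2}.\tag{6}$$

*Step 1: if $\alpha\ge1/40$, then $\mathbb EV^{3/2}\lesssim\|N\|^{3/2}$.* Let $\tau=1/200$. Call an index heavy if $\lambda_i\ge\tau$, and light otherwise. Let $h$ be the number of heavy indices. The heavy columns of $N$ contribute at most $\|N\|/\tau$ to $V$. At most $\beta^2$ of the first $r$ indices are light.

A *bundle* is a set of light indices whose total weight $\sum\lambda_j^2$ lies in $[\tau^2,2\tau^2)$. Call a set $J$ of light indices *removable* if its complement contains $q\ge0$ disjoint bundles with $k:=h+q-r\ge\alpha^2/2$. We claim that in this case

$$\mathbb E(\operatorname{tr}M_{-J}^{-1})^{3/4}\lesssim1.\tag{7}$$

The function $1/\operatorname{tr}M^{-1}=\min\{\operatorname{tr}(Y^\top MY):\operatorname{tr}Y=1\}$ is concave in $M$. Hence $(\operatorname{tr}M^{-1})^{3/4}$ is convex and decreasing in $M$. The contribution of a bundle with total weight $\nu$ is a convex combination of the matrices $\nu g_jg_j^\top$. By Jensen's inequality, replacing each bundle by a single Gaussian row of weight $\nu$ can only increase the left side of (7). So can dropping the remaining light rows.

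This leaves $r+k$ rows, where the integer $k$ is at least $1$. The heavy rows among the first $r$ have inverse weights summing to at most $\beta^2/\tau^2$. There are at most $k+\beta^2$ other rows, each with inverse weight at most $1/\tau^2$. Since $\beta^2\le800k$, the total inverse weight is $O(k)$. Lemma B.2 gives (7).

It remains to partition the light indices into at most two removable sets. If $h-r\ge\alpha^2/2$, the set of all light indices is removable. Otherwise their total weight exceeds $\alpha^2/2$, and greedy grouping produces at least $\alpha^2/(4\tau^2)-1/2$ disjoint bundles. Split the light indices into two sets, each containing at least

$$\alpha^2/(8\tau^2)-1\ge401\alpha^2$$

of these bundles. Each set is removable, because $h+q-r\ge401\alpha^2-\beta^2\ge\alpha^2$. Step 1 now follows from (6), (7) and the triangle inequality.

*Step 2: $\alpha<1/40$.* Now $\beta<1/2$, so $\alpha^2=\sum_{j>r}\lambda_j^2$ and $\beta^2=\sum_{i\le r}\lambda_i^{-2}$. The first $r$ columns of $N$ contribute at most $\|N\|$ to $V$, so assume that they vanish. By (6) with $J=\{r+1,\dots,d\}$ and Lemma B.2 with $k=0$,

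$$\mathbb EV^{3/4}\lesssim(\beta\|N\|)^{3/4}.$$

Define $\hat\lambda_i=20\alpha\lambda_i\ge1$ for $i\le r$, and $\hat\lambda_j=\lambda_j/\alpha\le1$ for $j>r$. These weights are sorted, with $\hat\alpha=1$ and $\hat\beta\le1$. They also satisfy $M\succeq\alpha^2\hat M$. Applying Step 1 to them gives

$$\mathbb EV^{3/2}\lesssim(\|N\|/\alpha)^{3/2}.$$

By Hölder's inequality,

$$\mathbb EV\le(\mathbb EV^{3/4})^{2/3}(\mathbb EV^{3/2})^{1/3}\lesssim\sqrt{\beta/\alpha}\,\|N\|\lesssim\|N\|.\qquad\square$$

The last lemma places no condition on the weights.

**Lemma B.4.** *Let $\Lambda\in\mathbb R^{d\times d}$ be invertible, and let $P$ project onto $\operatorname{range}(\Lambda\Omega)$. For every $N$,*

$$\mathbb E\|(I-P)\Lambda N\Lambda^{-1}P\|\le\sqrt{\pi/2}\,\|N\|.$$

*Proof.* Let $Y(t)$, $0\le t\le t_0$, be an affine path of $d\times r$ matrices of rank $r$. Choose a smooth orthonormal basis $U(t)$ of its range with $U^\top\dot U=0$. Define $v_Y(t)=\mathbb E_\xi\|\dot U(t)\xi\|$, with $\xi\in\mathbb R^r$ Gaussian. By (F4),

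$$\sqrt{2/\pi}\,\|\dot U\|\le v_Y\le\|\dot U\|.\tag{8}$$

If $\dot Y=EY$, then $\dot U=(I-UU^\top)EU$. We claim that for a Gaussian $\Gamma\in\mathbb R^{d\times r}$,

$$\mathbb E\,\#\{t\in[0,t_0]:\det(\Gamma^\top Y(t))=0\}=c_r\int_0^{t_0}v_Y(t)\,dt,\tag{9}$$

where $c_r\in(0,\infty)$ depends only on $r$.

For $r=1$ this is (F3). For $r\ge2$, write $\Gamma=[g,\Gamma_0]$ and $G(t)=\Gamma_0^\top U(t)\in\mathbb R^{(r-1)\times r}$. Rank deficiency of such a matrix has codimension two, and there is only one parameter $t$. So almost surely $G(t)$ has rank $r-1$ for all $t$. Let $e(t)$ be a smooth unit vector in its kernel, and put $y=Ue$. The determinant vanishes exactly when $\langle g,y(t)\rangle=0$. By (F3), the left side of (9) equals $\frac1\pi\int\mathbb E\|\dot y\|\,dt$.

Differentiating $Ge=0$ gives $\dot e=-G^+\Gamma_0^\top\dot Ue$. Since $U^\top\dot U=0$, the matrix $\Gamma_0^\top\dot U$ is independent of $G$ at each fixed $t$. Conditionally on $G$, therefore,

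$$\|\dot y\|^2=\|\dot Ue\|^2+\|\dot e\|^2\ \overset{d}{=}\ \|\dot Ue\|^2\big(1+\|G^+\xi'\|^2\big),$$

with $\xi'\in\mathbb R^{r-1}$ Gaussian. The line spanned by $e$ is uniform and independent of the singular values of $G$. Thus $\mathbb E\|\dot y\|$ is $v_Y$ times a positive constant that depends only on $r$. The constant is finite because the determinant almost surely has at most $r$ zeros. This proves (9).

Now take $t_0$ small, let $\Gamma$ and $\Omega$ be independent, and count the zeros of

$$\det\big(\Gamma^\top\Lambda(I+tN)\Omega\big).$$

Conditioning on $\Omega$, we can apply (9) to $Y_1(t)=\Lambda(I+tN)\Omega$. Conditioning on $\Gamma$ and transposing, we can apply it to $Y_2(t)=(I+tN^\top)\Lambda^\top\Gamma$. Hence

$$\mathbb E\int_0^{t_0}v_{Y_1}\,dt=\mathbb E\int_0^{t_0}v_{Y_2}\,dt\le\int_0^{t_0}\|N^\top(I+tN^\top)^{-1}\|\,dt.$$

Divide by $t_0$ and let $t_0\to0$. Fatou's lemma gives $\mathbb E\,v_{Y_1}(0)\le\|N\|$. Since $\dot Y_1(0)=\Lambda N\Lambda^{-1}Y_1(0)$, the lower bound in (8) finishes the proof. □

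### B.1 PROOF OF THEOREM 2.2

*Proof.* By (3), $\mathcal S$ contains the eigenvectors with angle $\pi/2$ and is orthogonal to those with angle $0$. By Lemma B.1(a), the former have indices at most $r$ and the latter have indices above $r$. So any top-$r$ eigenspace has the same two properties. If $\mu>0$, then $u(\mu)=w+1$. If $\mu=0$, then $w=x_{r+1}$, and the top $r$ eigenvalues are at least $w+1$ and have angle $\pi/2$. This proves (i).

At most $r$ angles equal $\pi/2$, and at most $d-r$ equal $0$. Therefore, almost surely, the map

$$(z,y)\mapsto\cos(\Theta)z-\sin(\Theta)\Omega y$$

is onto $\mathbb R^d$ and $\sin(\Theta)\Omega$ is injective. On this event the kernel of the map has dimension $r$ and projects injectively onto $\mathcal S$. Both conditions are open. Hence $\dim\mathcal S=r$, and $\mathcal S$ is continuous as a function of $\Theta$ at $\Theta(H)$.

For $0<\eta<1/2$, let $\varphi_\eta$ be the increasing affine map from $[0,\frac\pi2]$ onto $[\frac\eta{\sqrt{d-r}},\frac\pi2-\frac\eta{\sqrt r}]$. Its slope $\kappa$ lies in $(0,1)$. Define

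$$\Theta_t=\varphi_\eta\big(\Theta((1-t)H+tH')\big),\qquad\Lambda_t=\tan\Theta_t,$$

and let $P_t$ project onto $\operatorname{range}(\Lambda_t\Omega)$.

If one of the two norms in Lemma B.1(b) equals $\nu$, then after applying $\varphi_\eta$ it lies between $\max\{\eta,\kappa\nu\}$ and $\eta+\kappa\nu$. So the two new norms are within a factor $10$ of each other. Also $\frac2\pi\phi\le\min\{1,\tan\phi\}\le\frac4\pi\phi$ for $\phi\in[0,\frac\pi2)$. Hence the eigenvalues of $\Lambda_t$ satisfy both hypotheses of Lemma B.3.

By Lemma B.1(c), $\Theta_t$ is Lipschitz in $t$, with $\|\dot\Theta_t\|\le65\|H-H'\|$ almost everywhere. Its spectrum stays in a compact subset of $(0,\pi/2)$, so $P_t$ is Lipschitz for every seed of rank $r$.

Fix a point where $\Theta_t$ is differentiable. Work in an eigenbasis of $\Theta_t$, with eigenvalues $\phi_i$. This does not change the law of $\Omega$. The divided-difference formula for the derivative of a matrix function gives

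$$(\dot\Lambda\Lambda^{-1})_{ij}=\frac{\dot\Theta_{ij}}{\cos\phi_i\,\sin\phi_j}\cdot\frac{\sin(\phi_i-\phi_j)}{\phi_i-\phi_j},$$

where the last factor is $1$ if $\phi_i=\phi_j$. Since $1/\cos\phi\le1+\tan\phi$ and $1/\sin\phi\le1+\cot\phi$, we can write

$$\dot\Lambda\Lambda^{-1}=(I+\Lambda)N(I+\Lambda^{-1}),\qquad\|N\|\le\|\dot\Theta\|,$$

with $N$ deterministic. The derivative $\dot P$ is the sum of $(I-P)\dot\Lambda\Lambda^{-1}P$ and its transpose. Expanding the product and using Lemmas B.3 and B.4,

$$\mathbb E\|\dot P\|\le2\Big(\|N\|+\mathbb E\|N\Lambda^{-1}P\|+\mathbb E\|(I-P)\Lambda N\|+\mathbb E\|(I-P)\Lambda N\Lambda^{-1}P\|\Big)\lesssim\|H-H'\|.$$

Integration gives $\mathbb E\|P_1-P_0\|\lesssim\|H-H'\|$, uniformly in $\eta$. As $\eta\to0$, the endpoints converge almost surely to $P(H;\Omega)$ and $P(H';\Omega)$, by the continuity shown above. Fatou's lemma proves (ii). □

### B.2 PROOF OF THEOREM 2.3

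*Proof.* (i) Assume $\operatorname{rank}X>r$, since otherwise the error is zero. Split the SVD as $X=X_1+X_2+X_3$, according to whether the eigenvalue of $H$ is at least $w+1$, lies in $(w,w+1)$, or is at most $w$. By Theorem 2.2(i),

$$(I-P)X=(I-P)X_2+X_3,$$

and the two summands have orthogonal row spaces and orthogonal column spaces.

If the middle group is empty, then $PX=[X]_r$. Otherwise $\mu>0$ and $(w,w+1)$ contains $x_r=0$. So no eigenvalue in the middle group was clipped, and its singular values are within a factor $1+\varepsilon$ of each other.

Let the first two groups contain $r+q$ indices in total. Then $(I-P)X_2$ has rank at most $q$, and its singular values are at most $(1+\varepsilon)\sigma_{r+q}(X)$. The singular values of $X_3$ are $\sigma_{r+q+1}(X),\sigma_{r+q+2}(X),\dots$. This proves (i).

(ii) It suffices to show that every $X$ has a neighborhood such that the inequality holds for all $Y$ in it. Chaining along a segment then gives the inequality for all pairs.

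If $\operatorname{rank}X\le r$, then (i) gives $\|\mathcal T_\varepsilon(Y)-Y\|\le2\|Y-X\|$. Hence $\|\mathcal T_\varepsilon(Y)-\mathcal T_\varepsilon(X)\|\le3\|Y-X\|$.

Otherwise put $\sigma=\sigma_r(X)$. Take $Y$ so close to $X$ that $\operatorname{rank}Y>r$ and $\sigma_r(Y)$ is within a factor $1+\varepsilon$ of $\sigma$. Let $P,P'$ be the projectors chosen for $X,Y$. By Lemma B.1(d), almost surely $P'=P(h_\sigma(|Y|);\Omega)$. The Lipschitz constant of $h_\sigma$ is at most $4/(\sigma\ln(1+\varepsilon))\le6/(\sigma\varepsilon)$. Theorem 2.2 and (F1) give

$$\mathbb E\|P-P'\|\lesssim\frac{\|X-Y\|}{\sigma\varepsilon}.\tag{10}$$

Let $g(z)=(z-4\sigma)_+$. By Theorem 2.2(i), $Pg(|X|)=g(|X|)$ and $P'g(|Y|)=g(|Y|)$. Therefore

$$(P-P')|X|=(I-P')\big(g(|X|)-g(|Y|)\big)+(P-P')\big(|X|-g(|X|)\big).$$

The last factor has operator norm at most $4\sigma$, and $\|(P-P')X\|=\|(P-P')|X|\|$. Using (F1),

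$$\|PX-P'Y\|\le\|(P-P')X\|+\|X-Y\|\le(1+\sqrt2)\|X-Y\|+4\sigma\|P-P'\|.$$

Together with (10), this proves (ii). The last assertion follows from the triangle inequality for averages and Proposition 2.1. □

## C SENSITIVITY OF DETERMINISTIC RULES

We prove Theorem 2.4. The upper bound shrinks by trailing singular values, an idea used by Liberty (2013) and, for a Lipschitz retraction at rank one, by Balan & Zou (2016). The lower bound is a quantitative obstruction in the spirit of topological social choice (Chichilnisky, 1980).

**Upper Bound.** Let $S_\tau$ replace each singular value $\sigma$ by $(\sigma-\tau)_+$. As a proximal map of the nuclear norm, it is $1$-Lipschitz. Put $\tau(X)=\frac1k\sum_{j=r+1}^{s+1}\sigma_j(X)$. Then $S_{\tau(X)}(X)$ has rank at most $s$, and equals $X$ when $\operatorname{rank}X\le r$.

By (F1), $|\tau(X)-\tau(Y)|\le\|X-Y\|/\sqrt k$. Assuming without loss of generality that $\tau(X)\le\tau(Y)$,

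$$\|S_{\tau(X)}(X)-S_{\tau(Y)}(Y)\|\le\sqrt s\,\big(\tau(Y)-\tau(X)\big)+\|X-Y\|\le\big(1+\sqrt{s/k}\big)\|X-Y\|.$$

Apply this map to $\bar W$.

**Lower Bound.** Let $\Phi$ be deterministic and unanimous, with finite sensitivity $L$. Unanimity gives $L\ge1$. Put $p=s+k$. Restrict the inputs to the leading $p\times p$ block and keep only that block of the output. This preserves unanimity and increases neither rank nor sensitivity.

Since $p-r<2k$, every $X\in\mathbb R^{p\times p}$ satisfies

$$e(X):=\|X-[X]_r\|\le\delta\|X\|,\qquad\delta=\sqrt{2k/p}.$$

Give client $c$ the adapter $W^c=\mathcal T_1(X;\Omega_c)$, with independent seeds, and define

$$F(X)=\mathbb E\,\Phi(W^1,\dots,W^C).$$

By Theorem 2.3, $F$ is continuous and $\|W^c-X\|\le2e(X)$. Comparing with the unanimous input $[X]_r$ gives

$$\|F(X)-X\|\le(3L+1)\,e(X)\le4L\delta\|X\|.$$

If $L\ge1/(8\delta)$, then $L\ge\frac1{12}\sqrt{s/k}$ and we are done. Otherwise the continuous map $X\mapsto I+X-F(X)$ sends the ball $\|X\|\le2\sqrt p$ into itself. Brouwer's theorem gives a point $X$ in this ball with $F(X)=I$. At this point $e(X)^2\le8k$.

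Every matrix of rank at most $s$ is at squared distance at least $p-s=k$ from $I$. Let $\tilde W^c$ be an independent copy of $W^c$. The Efron–Stein inequality, applied to each entry, gives

$$k\le\mathbb E\|\Phi-\mathbb E\Phi\|^2\le\frac12\sum_{c=1}^C\frac{L^2}{C^2}\,\mathbb E\|W^c-\tilde W^c\|^2\le\frac{L^2}C\,\mathbb E\|W^1-X\|^2\le\frac{32kL^2}C.$$

Hence $L\ge\sqrt{C/32}\ge\sqrt C/12$. □

## D DISCUSSIONS ON COMPUTATIONAL OVERHEAD

Algorithm 1 changes neither the client computation nor the size of any message. The server needs only the singular triples with singular value above $\sigma_r/(1+\varepsilon)$. Equation (1) is a monotone scalar equation, and (2) consists of one-dimensional integrals.

Let $U_1$ hold the left singular vectors with angle $\pi/2$. Let $U_2$ hold those in the window, and let $\Theta_2$ be the diagonal matrix of their angles. If the columns of $Z$ span the kernel of $U_1^\top\Omega$, then (3) reads

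$$\mathcal S=\operatorname{range}(U_1)\oplus\operatorname{range}\big(U_2\tan(\Theta_2)\,U_2^\top\Omega Z\big).$$

Beyond the partial SVD and matrix products, this takes one null-space computation of size at most $r\times r$ and one QR factorization with at most $r$ columns. When $\sigma_r\ge(1+\varepsilon)\sigma_{r+1}$, the window is empty and neither is needed.
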